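# Tempered Group SLOPE for Low-Rank Tensor Regression: Dimension-Free False Discovery Control and Sharp Minimaxity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feature selection and estimation in tensor regression with matrix responses, when the coefficient tensor has few nonzero frontal slices and rank at most $K$. Chen and Luo (2023) state that their TgSLOPE estimator, with $\chi_K$ quantiles as weights, controls the tensor group false discovery rate (TgFDR) under orthogonal designs. We show that its TgFDR can tend to one, because the fitted subspace depends on the noise. We then prove the stated bound, in greater generality, for a modified estimator. It draws the subspace from the Gibbs distribution of the TgSLOPE objective and uses slightly larger weights. For every inverse temperature $\beta\le1$ it controls TgFDR in finite samples, with weights that do not depend on the response dimension. For every $\beta>1$ no such weights exist. For $0<\beta<1$ the estimator also attains the exact minimax constant, with unbounded signals and growing rank and response dimension. Finite-sample control extends to all designs of full column rank, and to correlated Gaussian designs with more predictors than observations.

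## 1. Introduction

Tensor regression relates array-valued data to covariates through a structured coefficient array. We consider matrix responses $Y_i\in\mathbb R^{p_1\times p_2}$ and predictors $x_i\in\mathbb R^p$ that satisfy
$$Y_i=\mathcal B^*\times_3x_i+E_i,\qquad i\in[n],\tag{1}$$
where $\mathcal B^*\in\mathbb R^{p_1\times p_2\times p}$ and the noise entries are i.i.d. $N(0,\sigma^2)$, with $\sigma$ known. Predictor $j$ is relevant when the $j$th frontal slice of $\mathcal B^*$ is nonzero. If $\mathcal B^*$ has rank $K$, all slices lie in an unknown $K$-dimensional subspace of a space of dimension $d=p_1p_2$. We seek one estimator that controls false discoveries in finite samples and is as accurate as if this subspace were known.

### 1.1 Related Work

Bogdan et al. (2015) introduced SLOPE and proved that, under orthogonal designs, it controls the false discovery rate (FDR) of Benjamini and Hochberg (1995). Su and Candès (2016) showed that it attains the minimax risk $2\sigma^2s\log(p/s)$ over $s$-sparse vectors. They also obtained this constant for independent Gaussian designs, without a finite-sample FDR guarantee. Brzyski et al. (2019) extended the orthogonal theory to groups. Their method applies to (1) with $\chi_d$ weights, but it ignores the rank, and its squared bias on $s$ strong slices is at least of order $\sigma^2sd$. For jointly sparse and low-rank coefficients, Bunea et al. (2012) and Ma et al. (2020) give risk bounds up to constant or logarithmic factors.

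The closest work is Chen and Luo (2023). They minimize a group SLOPE objective jointly over the coefficients and the subspace. With $\chi_K$ weights and an orthogonal design, they state that $\mathrm{TgFDR}\le q(p-s)/p$. They also state a minimax result for bounded slices, and they leave other designs open. Both proofs treat the noise projected on the fitted subspace as standard Gaussian. That step requires independence between the subspace and the noise. Theorem 5 below shows that the TgFDR statement itself fails.

Masking is another way to learn a test statistic with finite-sample FDR control. Examples are BONuS (Yang et al., 2021), AdaDetect (Marandon et al., 2024) and knockoffs (Barber and Candès, 2015; Candès et al., 2018). Chakraborty et al. (2026) compute the power of masking for an unknown signal direction and a fixed fraction of signals. These works concern testing. To our knowledge, no procedure has been shown to combine finite-sample FDR control with the exact minimax constant when the subspace is unknown and $d\gg\log(p/s)$.

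Drawing from a Gibbs distribution in place of optimizing is the exponential mechanism of McSherry and Talwar (2007). Randomized selection is known to limit selection bias (Dwork et al., 2015; Russo and Zou, 2016). Our FDR argument uses no privacy or information bound; it rests on monotonicity of the SLOPE partition function. Our risk analysis uses the methods of exponential weighting and fractional posteriors (Catoni, 2007; Dalalyan and Tsybakov, 2008; Bhattacharya et al., 2019), including Catoni's idea of localization.

### 1.2 Our Contributions

We place TgSLOPE in a family of estimators indexed by an inverse temperature $\beta$, with the original at $\beta=\infty$. We prove four results.

1. For $\beta\le1$, $\mathrm{TgFDR}\le q(p-s)/p$ for all dimensions and all coefficient tensors, even when the rank is misspecified (Theorem 3).
2. The value $\beta=1$ is critical. Above it, control forces the largest weight to grow with the response dimension (Theorem 5).
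3. For $0<\beta<1$ we give nonasymptotic risk and power bounds (Theorem 6). The estimator attains the minimax constant when $K=o(\log(p/s))$ and $Kd=o(s\log(p/s))$, with no bound on the signal. On suitable bounded classes, the tensor structure replaces $p_1p_2$ by $p_1+p_2$ (Corollary 7).
4. Finite-sample control holds for every design of full column rank, and for Gaussian designs with known covariance and any $n,p$. Both extensions come with estimation guarantees (Theorem 8).

The positive results concern the modified, randomized estimator. Theorem 5 shows that a modification is necessary.

### 1.3 Notation and preliminaries

Unfolding (1) along the third mode gives $Y=XB^*+E$, with $Y\in\mathbb R^{n\times d}$ and $B^*\in\mathbb R^{p\times d}$. The row $b_j^*$ is the vectorized $j$th frontal slice, and we identify a tensor with its unfolding. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|B\|_r$ for the vector of row norms. A subscript $S$ selects columns of a design matrix and rows of any other matrix.

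For $\lambda_1\ge\dots\ge\lambda_p>0$, let
$$P_\lambda(u)=\sum_j\lambda_j|u|_{(j)},\qquad J(B)=P_\lambda(\|B\|_r),$$
where $|u|_{(1)}\ge\dots\ge|u|_{(p)}$. For $t\in\mathbb R_+^p$, define
$$\eta(t)=\arg\min_u\Big\{\tfrac12\|t-u\|^2+P_\lambda(u)\Big\},\qquad \phi(t)=\tfrac12\|\eta(t)\|^2.$$
We use standard properties of this proximal map. It is 1-Lipschitz, $0\le\eta(t)\le t$, and $\nabla\phi=\eta$. The minimum above equals $\frac12\|t\|^2-\phi(t)$. Moreover,
$$\langle t-\eta(t),u\rangle\le P_\lambda(u)\quad\text{for all }u,\text{ with equality at }u=\eta(t).\tag{2}$$

Section 2 defines the estimator, Section 3 states the results, Section 4 discusses computation, and Section 5 concludes. The proofs are in the appendices.

## 2. Model

### 2.1 Tempered TgSLOPE estimate

A matrix of rank at most $K$ can be written as $WH^\top$, where $H\in\mathbb R^{d\times K}$ is a *frame*, meaning $H^\top H=I_K$. Following Chen and Luo, a tensor has a *low-rank orthogonal decomposition* (LROD) if $H$ can be taken to be a Khatri–Rao product $U_2\odot U_1$ of frames $U_i\in\mathbb R^{p_i\times K}$.

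Let $\nu$ be a probability measure on frames that does not depend on the data. Our main examples are:

- $\nu_{\rm St}$, the uniform measure on all frames;
- $\nu_\odot$, the law of $U_2\odot U_1$ for independent uniform frames, when $K\le\min\{p_1,p_2\}$.

The estimator takes as input a matrix $Z\in\mathbb R^{p\times d}$ and a scale $\tau>0$. For an orthogonal design, $X^\top X=I_p$, we use $Z=X^\top Y$ and $\tau=\sigma$. Set
$$F(B)=\tfrac12\|Z-B\|^2+\tau J(B),\qquad \hat B_H=\arg\min\{F(B):B=WH^\top,\ W\in\mathbb R^{p\times K}\}.$$
The *tempered TgSLOPE estimate* is $\hat B=\hat B_{\hat H}$, where $\hat H$ is one draw from
$$\Pr(\hat H\in dH\mid Z)\ \propto\ \exp\{-\beta F(\hat B_H)/\tau^2\}\,\nu(dH).\tag{3}$$
For $\beta=\infty$, we let $\hat H$ minimize $F(\hat B_H)$ over the support of $\nu$. Under an orthogonal design, $\nu_\odot$ and $\nu_{\rm St}$ then give the two formulations of TgSLOPE in Chen and Luo. Their theorems concern the second.

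Let $t(H)=\|ZH\|_r/\tau$. Aligning each row of $W$ with the corresponding row of $ZH$ gives
$$\|\hat B_H\|_r=\tau\eta(t(H)),\qquad F(\hat B_H)=\tfrac12\|Z\|^2-\tau^2\phi(t(H)).\tag{4}$$
Hence (3) is proportional to $e^{\beta\phi(t(H))}\nu(dH)$.

### 2.2 Regularization parameters

We replace the $\chi_K$ tail probability by
$$G(x)=\mathbb E\Big[e^{(\chi_K-x)^2/2}\,1\{\chi_K>x\}\Big]=\frac{2^{1-K/2}}{\Gamma(K/2)}\,e^{-x^2/2}\int_0^\infty(x+y)^{K-1}e^{-xy}\,dy.\tag{5}$$
For $K=1$, this is the unnormalized tail mass of Huber's (1964) least favorable density. The function $G$ decreases continuously from $\infty$ to $0$ on $(0,\infty)$. For $q\in(0,1)$, our weights are
$$\lambda_j=G^{-1}(qj/p),\qquad j\in[p].\tag{6}$$
They are close to the weights $\lambda_j^0=F_{\chi_K}^{-1}(1-qj/p)$ of Chen and Luo.

**Lemma 1.** *Let $a(x)=x-(K-1)/x$ and $\Lambda_s=(\sum_{j\le s}\lambda_j^2)^{1/2}$.*

*(a) If $a(x)>0$, then $\Pr(\chi_K>x)<G(x)\le\{1+a(x)^{-2}\}\Pr(\chi_K>x)$.*

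*(b) If $a(\lambda_j^0)>0$, then $0<\lambda_j-\lambda_j^0\le a(\lambda_j^0)^{-3}$.*

*(c) $\Lambda_s\le\sqrt{sK}+\sqrt{2s\log\{2ep/(qs)\}}$.*

## 3. Statistical Results

### 3.1 TgFDR Control

**Definition 2** (Chen and Luo, 2023). Let $R=\#\{j:\hat b_j\ne0\}$ and $V=\#\{j:\hat b_j\ne0,\ b_j^*=0\}$. Then
$$\mathrm{TgFDR}=\mathbb E\big[V/\max\{R,1\}\big].$$
If $B^*$ has $s\ge1$ nonzero rows, the power is $\mathrm{TP}=\mathbb E(R-V)/s$.

All expectations include the randomization. For a set $S\subseteq[p]$ we use the following condition.

**(N)** There is a $\sigma$-field $\mathcal F$ such that $Z_S$ is $\mathcal F$-measurable and, given $\mathcal F$, the rows $z_j$, $j\notin S$, are independent centered Gaussian vectors with covariances $\preceq\tau^2I_d$.

Under an orthogonal design, (N) holds whenever $S$ contains the row support of $B^*$.

**Theorem 3.** *Let $B^*$ be any matrix with $s$ nonzero rows, and suppose that (N) holds for its row support. For every $\nu$, every $\beta\in[0,1]$ and every weight sequence,*
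$$\mathrm{TgFDR}\le(p-s)\max_{r\in[p]}\frac{G(\lambda_r)}r.$$
*In particular, the weights (6) give*
$$\mathrm{TgFDR}\le q\,\frac{p-s}p.$$

**Remark 4.** No assumption is made on the rank or strength of the signal. The proof also allows $\nu$ to charge frames of different ranks, each with the weights (6) for its own rank. The rank may therefore be chosen by the same draw. With the unmodified weights $\lambda^0$, Lemma 1(a) gives the bound $\{1+a(\lambda_p^0)^{-2}\}q(p-s)/p$, provided $a(\lambda_p^0)>0$.

The next theorem shows that both modifications of TgSLOPE are needed. Put $(m,k)=(d,d)$ for $\nu_{\rm St}$. Put $m=\max\{p_1,p_2\}$ and $k=Km$ for $\nu_\odot$.

**Theorem 5.** *Let $X^\top X=I_p$ and $\nu\in\{\nu_{\rm St},\nu_\odot\}$. Fix any $B_0$ with $s<p$ nonzero rows. The TgFDR at $B^*=\epsilon B_0$ has a limit $\mathrm{TgFDR}_0$ as $\epsilon\downarrow0$, and the following hold.*

*(a) For each $\beta\in(1,\infty]$ there are $c_\beta,C_\beta>0$ such that every weight sequence with $\lambda_1\le c_\beta\sqrt m$ satisfies*
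$$\mathrm{TgFDR}_0\ge\frac{p-s}p\big(1-C_\beta e^{-c_\beta m}\big).$$

*(b) For $\beta=\infty$ and the weights $\lambda^0$,*
$$\mathrm{TgFDR}_0\ge\frac{p-s}p\big\{1-\Pr(\chi_k\le\lambda_1^0)^p\big\}.$$
*For fixed $q,p_1,p_2$ and $K<d$, this tends to one as $p\to\infty$ with $s/p\to0$.*

*(c) For $\beta\in(0,1]$, $\nu=\nu_{\rm St}$, $p=1$, $s=0$ and the weight $\lambda_1^0$, we have $\liminf_{d\to\infty}\mathrm{TgFDR}_0>q$.*

As an example, take the dimensions used in the simulations of Chen and Luo: $p=1000$, $d=100$, $K=20$, $s=25$ and $q=0.05$, with $\nu_{\rm St}$. Then $\lambda_1^0\le\sqrt{20}+\sqrt{2\log20000}<9$, and Cantelli's inequality gives $\Pr(\chi_{100}\le9)<1/2$. For sufficiently weak signals, the TgFDR of the original estimator therefore exceeds $0.97$. Their simulations use strong signals and do not probe this regime.

### 3.2 Estimate Accuracy

From now on we use the weights (6) and fix $q,\beta\in(0,1)$. The letter $C$ denotes constants that depend only on $q$ and $\beta$. The cost of learning the subspace is measured by a number $\kappa$, which may be defined in any of the following ways.

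- **(i)** For any $\nu$ and any $B^*$,
$$\kappa=-\log\int\exp\{-\|B^*(I-HH^\top)\|^2/\tau^2\}\,\nu(dH).$$
- **(ii)** For $\nu=\nu_{\rm St}$ and $\operatorname{rank}B^*\le K$,
$$\kappa=D\log\Big(e+\frac{s\log(p/s)}D\Big),\qquad D=Kp_1p_2.$$
- **(iii)** For $\nu=\nu_\odot$ and LROD $B^*$,
$$\kappa=D\log\Big(e+\frac{\|B^*\|^2}{\tau^2D}\Big),\qquad D=K(p_1+p_2).$$

**Theorem 6.** *Let $X^\top X=I_p$, and let $B^*$ have at most $s$ nonzero rows, where $1\le s\le p$. In each of the cases (i)–(iii),*
$$\big(\mathbb E\|\hat B-B^*\|^2\big)^{1/2}\le\sigma\sqrt{2s\log(p/s)}+C\sigma\sqrt{sK+\kappa}.$$
*If there are exactly $s$ nonzero rows, each of norm at least $\sigma\{\sqrt{2\log(p/s)}+h\}$ with $h>0$, then*
$$1-\mathrm{TP}\le C(K+\kappa/s)/h^2.$$

**Corollary 7.** *Let $X^\top X=I_p$, $s/p\to0$ and $K=o(\log(p/s))$. Consider either of the following settings.*

*(a) The measure is $\nu_{\rm St}$ and $Kp_1p_2=o(s\log(p/s))$. The class $\mathbb B$ consists of all $B$ with rank at most $K$ and at most $s$ nonzero rows.*

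*(b) The measure is $\nu_\odot$. The class $\mathbb B$ consists of all LROD $B$ with at most $s$ nonzero rows and $\|B\|^2\le\sigma^2M$. Here $M\ge2s\log(p/s)$, and $D=K(p_1+p_2)$ satisfies $D\log(e+M/D)=o(s\log(p/s))$.*

*Then*
$$\sup_{B^*\in\mathbb B}\mathbb E\|\hat B-B^*\|^2\ \sim\ \inf_{\tilde B}\sup_{B^*\in\mathbb B}\mathbb E\|\tilde B-B^*\|^2\ \sim\ 2\sigma^2s\log(p/s).$$

The estimator uses neither $s$ nor $M$. When $K\le s$, the class in (a) contains linear spaces of dimensions $sK$ and $Kd$, so its minimax risk is at least $\sigma^2K\max\{s,d\}$. The two growth conditions in (a) are thus necessary for this risk, up to replacing $o$ by $O$.

In both settings, Theorem 6 gives $\mathrm{TP}\to1$ at signal strength $(1+\epsilon)\sigma\sqrt{2\log(p/s)}$. If $K=O(1)$ and $\kappa=O(s)$, any $h\to\infty$ suffices. This matches the multiple testing boundary for scalar observations (Abraham et al., 2024), where there is no subspace to learn.

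### 3.3 General Designs

For other designs, only the input $(Z,\tau)$ changes.

**Fixed designs.** Suppose that $X$ has full column rank, and let $\omega=\|(X^\top X)^{-1}\|_2$. We whiten the least squares estimate by adding noise, a device described by Barber and Candès (2015). With an independent standard Gaussian $p\times d$ matrix $E'$, set
$$Z=(X^\top X)^{-1}X^\top Y+\sigma\{\omega I-(X^\top X)^{-1}\}^{1/2}E',\qquad\tau=\sigma\sqrt\omega.\tag{7}$$

**Gaussian designs.** Suppose that the rows of $X$ are i.i.d. $N(0,\Sigma/n)$ and independent of $E$, with $\Sigma\succ0$ known. Let $\omega=\|\Sigma^{-1}\|_2$. Define $\tilde X=X\Sigma^{-1}+X'$, where $X'$ is generated independently with i.i.d. $N(0,(\omega I-\Sigma^{-1})/n)$ rows. Write $\tilde x_j$ for the columns of $\tilde X$.

Fix $q_0\in(0,1)$ and $\bar\sigma>0$. Put $\lambda_*=\sqrt d+\sqrt{2\log(p^2/q_0)}$, and let $\tilde E(T)=Y-X_TX_T^+Y$ be the least squares residual on a set $T$. Starting from $T=\emptyset$, repeatedly add to $T$ all indices $j$ with
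$$\|\tilde E(T)^\top\tilde x_j\|>\lambda_*\sqrt{\omega/n}\,\|\tilde E(T)\|_2,\tag{8}$$
until $T$ stops changing. For the final set, let $\tilde E=\tilde E(T)$, and let $\tilde B$ equal $X_T^+Y$ on $T$ and zero elsewhere. Set
$$Z=\tilde B+\theta\tilde X^\top\tilde E,\qquad\theta=\min\{1,\bar\sigma\sqrt n/\|\tilde E\|_2\},\qquad\tau=\bar\sigma\sqrt\omega.\tag{9}$$
This is a one-step correction of the kind used by Zhang and Zhang (2014) and Javanmard and Montanari (2014).

**Theorem 8.**

*(a) With the input (7), $\mathrm{TgFDR}\le q(p-s)/p$ for every $B^*$ with $s$ nonzero rows. Theorem 6 holds with $\sigma\sqrt\omega$ in place of $\sigma$.*

*(b) With the input (9), every $B^*$ with $s$ nonzero rows satisfies*
$$\mathrm{TgFDR}\le(q+q_0)\frac{p-s}p.$$
*This holds for all $n,p,d,\bar\sigma$ and for any noise matrix independent of $X$.*

*(c) Use (9) with Gaussian noise, fixed $q_0$, and $\bar\sigma=(1+\epsilon)\sigma$ for a fixed $\epsilon\in(0,1)$. Take $\nu$, $\mathbb B$ and the growth conditions from either setting of Corollary 7. Suppose that $s(d+\log p)=o(n)$ and that the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. Then*
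$$\sup_{B^*\in\mathbb B}\Pr\Big(\|\hat B-B^*\|^2>(1+3\epsilon)\,2\omega\sigma^2s\log(p/s)\Big)\to0.$$

For $\Sigma=I$ we have $\omega=1$. The constant $2$ in (c) cannot then be improved even for a scalar response (Su and Candès, 2016, Theorem 1.3). We do not claim that the factor $\omega$ is optimal for other designs.

## 4. Sampling the Subspace

Since $\nu$ is arbitrary, it may have finite support. This gives an exact algorithm.

> **Algorithm 1.**
> 1. Choose frames $H_1,\dots,H_N$ without using the data.
> 2. Compute $\phi_i=\phi(t(H_i))$, with one SLOPE proximal step for each $i$.
> 3. Draw $i$ with probability proportional to $e^{\beta\phi_i}$, and return $\hat B_{H_i}$.

Theorem 3 holds for every $N$. If $\operatorname{rank}B^*\le K$ and the $H_i$ form a $\delta$-net of all frames in spectral norm, case (i) gives
$$\kappa\le\log N+\delta^2\|B^*\|^2/\tau^2.$$
Suppose that $p_1,p_2$ are fixed and $\|B^*\|\le\tau p^a$ for a fixed $a\ge1$. Then $\delta=p^{-a}$ requires only polynomially many frames and gives $\kappa=O(\log p)$. Under an orthogonal design, Algorithm 1 therefore attains the minimax constant over this class in polynomial time, whenever $s\to\infty$ and $s/p\to0$.

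For large responses, one may sample (3) by a Markov chain. The TgFDR bound then increases by at most the expected total variation error of the sampler. We prove no mixing bound.

## 5. Conclusions

Optimizing over the subspace invalidates the $\chi_K$ calibration of TgSLOPE. Sampling the subspace restores it, up to the small correction (6), exactly when $\beta\le1$. For $0<\beta<1$, the estimator is also sharply minimax in growing dimensions, and its guarantees extend beyond orthogonal designs.

Three questions remain open: efficient sampling for large responses, Gaussian designs with unknown covariance, and removal of the signal norm from the bound in case (iii).

## Appendix A. Proof of Lemma 1

(a) The first inequality is immediate from (5). Write $a=a(x)$. The ratio $\Pr(\chi_K>x)/G(x)$ is the mean of $e^{-y^2/2}$ under the density proportional to $(x+y)^{K-1}e^{-xy}$ on $y>0$. The ratio of this density to $ae^{-ay}$ is nonincreasing, so it is stochastically smaller than the exponential law with rate $a$. The Mills ratio inequality gives
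$$\frac{\Pr(\chi_K>x)}{G(x)}\ge a\int_0^\infty e^{-ay-y^2/2}\,dy\ge\frac{a^2}{1+a^2}.$$

(b) The $\chi_K$ density $f_K$ satisfies $(\log f_K)'\le-a$ on $[x,\infty)$. Since $G(x)=\int_0^\infty f_K(x+y)e^{y^2/2}dy$, we get $G(x+h)\le e^{-ah}G(x)$ for $h\ge0$. Take $x=\lambda_j^0$ and $h=a^{-3}$. Part (a) yields $G(x+h)\le qj/p<G(x)$.

(c) Let $u=\sqrt{2\log\{2p/(qj)\}}>1$. Then $a(\sqrt K+u)\ge1$. Part (a) and Gaussian concentration give $G(\sqrt K+u)\le2e^{-u^2/2}=qj/p$. Hence $\lambda_j\le\sqrt K+u$. Now use the triangle inequality and $s!\ge(s/e)^s$. ∎

## Appendix B. Proofs for Section 3

By scaling, we take $\tau=1$ in B.1–B.4.

### B.1 Proof of Theorem 3

The first assertion of the next lemma is the leave-one-out property of Bogdan et al. (2015). We include a short proof. Let $t^{-j}$ denote $t$ with its $j$th coordinate set to zero.

**Lemma 9.** *For each $j$ there is an integer $r_j\in[p]$, depending only on $t^{-j}$, such that $\eta_j(t)>0$ implies $\|\eta(t)\|_0=r_j$ and $t_j>\lambda_{r_j}$. Moreover,*
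$$\eta_j(t)\le(t_j-\lambda_{r_j})_+,\qquad0\le\phi(t)-\phi(t^{-j})\le\tfrac12(t_j-\lambda_{r_j})_+^2.\tag{10}$$

*Proof.* Let $g(A)=\sum_{i\in A}t_i-\sum_{i\le|A|}\lambda_i$. By (2) with $u=1_A$, we have $g(A)\le\sum_{i\in A}\eta_i$. Let $A_0$ be the support of $\eta$. For small $|h|$,
$$P_\lambda(\eta+h1_{A_0})=P_\lambda(\eta)+h\sum_{i\le|A_0|}\lambda_i.$$
Optimality of $\eta$ therefore gives $g(A_0)=\sum_i\eta_i$. Thus $A_0$ maximizes $g$, and every maximizer contains $A_0$.

Let $r_j$ be the least size of a maximizer of $g$ among sets containing $j$. It does not depend on $t_j$. If $j\in A_0$, then $|A_0|=r_j$, and $g(A_0)>g(A_0\setminus\{j\})$ gives $t_j>\lambda_{r_j}$.

Hence $\eta_j=0$ when $t_j\le\lambda_{r_j}$. The Lipschitz property gives the first inequality in (10). Integrating $\partial_j\phi=\eta_j$ gives the second. ∎

Fix $j$ with $b_j^*=0$. Define a probability measure on frames by
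$$\nu_j(dH)=\frac{e^{\beta\phi(t^{-j}(H))}\,\nu(dH)}{\int e^{\beta\phi(t^{-j}(H'))}\,\nu(dH')}.$$
Both $\nu_j$ and the function $H\mapsto r_j(H)$ are determined by the rows other than $z_j$. By (4),
$$\mathbb E\Big[\frac{1\{\hat b_j\ne0\}}{\max\{R,1\}}\,\Big|\,Z\Big]=\frac{\int r_j^{-1}1\{\eta_j(t)>0\}\,e^{\beta\phi(t)}\,d\nu}{\int e^{\beta\phi(t)}\,d\nu}.$$
Apply the upper bound on $\phi(t)$ from (10) in the numerator, and the lower bound in the denominator. Since $\beta\le1$, the ratio is at most
$$\int\frac{1\{t_j>\lambda_{r_j}\}}{r_j}\,e^{(t_j-\lambda_{r_j})^2/2}\,d\nu_j.\tag{11}$$

Now condition on $\mathcal F$ and on the other rows. For each fixed $H$, condition (N) shows that $t_j(H)=\|H^\top z_j\|$ is stochastically at most $\chi_K$. The integrand in (11) is nondecreasing in $t_j$. By Tonelli's theorem, the conditional mean of (11) is at most
$$\int\frac{G(\lambda_{r_j})}{r_j}\,d\nu_j\le\max_r\frac{G(\lambda_r)}r.$$
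Summing over the $p-s$ null rows proves the theorem. ∎

### B.2 Proof of Theorem 5

Let $\Pr_0$ denote probability under $B^*=0$. The estimator is equivariant under row permutations. This is clear for finite $\beta$. For $\beta=\infty$, every minimizer $\hat B$ is a subgradient of the finite convex function
$$Z\mapsto\max_B\{\langle Z,B\rangle-\tfrac12\|B\|^2-J(B)\},$$
where the maximum is over feasible $B$. So $\hat B$ is unique almost everywhere, and equivariance follows.

Under $\Pr_0$, each variable $1\{\hat b_j\ne0\}/\max\{R,1\}$ therefore has mean $\Pr_0(R>0)/p$. As $\epsilon\downarrow0$, the law of $Z$ converges in total variation to its null law. Hence
$$\mathrm{TgFDR}_0=\frac{p-s}p\,\Pr\nolimits_0(R>0).$$
Restricting the proximal problem to vectors supported on $j$ also gives
$$\phi(t)\ge\tfrac12(t_j-\lambda_1)_+^2.\tag{12}$$
For $\nu_\odot$, assume by symmetry that $p_1\ge p_2$.

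(a) First let $\beta<\infty$, and put $I_\beta=\int e^{\beta\phi(t(H))}d\nu$. Since $R=0$ exactly when $\phi(t(\hat H))=0$, we have $\Pr(R=0\mid Z)\le1/I_\beta$.

Using only the first column of $H$ gives $t_1(H)\ge|\langle y,u\rangle|$, where $u$ is uniform on the unit sphere of $\mathbb R^m$ under $\nu$. For $\nu_{\rm St}$, take $y=z_1$. For $\nu_\odot$, take $y=Z_1v$, where $Z_1$ is $z_1$ reshaped as a matrix and $v$ is the first column of $U_2$. For each fixed $v$, $\|y\|^2\sim\chi_m^2$.

Fix $a\in(1/\beta,1)$. By Markov's inequality, $\nu(\|y\|^2\ge am)\ge1/2$ outside an event of probability at most
$$2\Pr(\chi_m^2<am)\le2e^{-m(1-a)^2/4}.$$
For $0<\rho<1$ we have $\Pr(|u_1|\ge\rho)\ge(1-\rho^2)^{m/2}/m$. Indeed, a spherical cap has area at least that of its base, and the volume of the unit $m$-ball is at most twice that of the unit $(m-1)$-ball.

If $\lambda_1\le c\sqrt m$ with $c<\rho\sqrt a$, then outside the exceptional event (12) gives
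$$I_\beta\ge\frac1{2m}\exp\Big\{\frac m2\big[\beta(\rho\sqrt a-c)^2+\log(1-\rho^2)\big]\Big\}.$$
Since $\beta a>1$, the bracket is positive if first $\rho$ and then $c$ are chosen small enough. This proves (a) for finite $\beta$. For $\beta=\infty$, the event $R=0$ forces $\phi(t(H))=0$ on the support of $\nu$. Thus $1\{R=0\}\le1/I_2$, and the same bound applies.

(b) By (12), $R>0$ whenever $\max_Ht_j(H)>\lambda_1^0$ for some $j$. For $\nu_{\rm St}$, this maximum is $\|z_j\|\sim\chi_d$. For $\nu_\odot$, its square is at least the sum of the $K$ largest squared singular values of the reshaped row. That sum is at least the squared norm of the first $K$ columns, which has the $\chi^2_{Km}$ law. Independence of the rows proves the inequality.

If $K<d$, then $k>K$. As $p\to\infty$ we have $\lambda_1^0\to\infty$, and so
$$p\Pr(\chi_k>\lambda_1^0)=q\,\frac{\Pr(\chi_k>\lambda_1^0)}{\Pr(\chi_K>\lambda_1^0)}\to\infty.$$

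(c) Realize $z_1$ as the first $d$ terms of one Gaussian sequence. Almost surely $\|z_1\|^2/d\to1$, so the law of $t_1(H)$ under $\nu_{\rm St}$ converges weakly to $\chi_K$. The conditional rejection probability is $I/\{I+\nu(t_1\le\lambda_1^0)\}$, where
$$I=\int1\{t_1>\lambda_1^0\}\,e^{\beta(t_1-\lambda_1^0)^2/2}\,d\nu.$$
The integrand is nonnegative and lower semicontinuous. Hence $\liminf I\ge I_*$, where $I_*>q$ is the same integral under the $\chi_K$ law. Also $\nu(t_1\le\lambda_1^0)\to1-q$. Fatou's lemma gives the lower limit $I_*/(I_*+1-q)>q$. ∎

### B.3 Proof of Theorem 6

We need two lemmas. The first controls the null rows. Let $\eta^{(s)}$ and $\phi_s$ be the maps $\eta$ and $\phi$ on $\mathbb R_+^{p-s}$ with weights $\lambda_{s+1},\dots,\lambda_p$.

**Lemma 10.** *If $s\ge1$ and the coordinates of $\xi\in\mathbb R_+^{p-s}$ are independent and stochastically at most $\chi_K$, then $\mathbb Ee^{\phi_s(\xi)}\le e^{3s/(1-q)}$.*

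*Proof.* Since $\phi_s$ is nondecreasing, we may take the coordinates to be i.i.d. $\chi_K$. Let $L=\|\eta^{(s)}(\xi)\|_0$ and $m_0=\mathbb Ee^{\phi_s(\xi)}$. If the support has size $l\ge1$, Lemma 9 gives $0<\eta_j^{(s)}\le\xi_j-\lambda_{s+l}$ on it. Summing over the possible supports,
$$\mathbb E[e^{\phi_s};L=l]\le\binom{p-s}lG(\lambda_{s+l})^l\le\frac{\{q(s+l)\}^l}{l!}.\tag{13}$$
This also holds for $l=0$, so $m_0<\infty$.

Next apply Lemma 9 and integrate over $\xi_j$, using $G(\lambda_{s+r})/(s+r)=q/p$:
$$\mathbb E\Big[e^{\phi_s}\frac L{s+L}\Big]\le\sum_j\frac qp\,\mathbb Ee^{\phi_s(\xi^{-j})}\le qm_0.$$
Thus $(1-q)m_0\le\mathbb E[e^{\phi_s}s/(s+L)]$. The event $s+L>2s/(1-q)$ contributes at most $(1-q)m_0/2$ to this expectation. By (13), its complement contributes at most $e^{2qs/(1-q)}$. Therefore
$$m_0\le\frac2{1-q}\,e^{2qs/(1-q)}\le e^{3s/(1-q)}.\qquad∎$$

The second lemma removes the signal size from the bound in case (ii).

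**Lemma 11.** *Let $\operatorname{rank}B\le K$ and $f(H)=\|B(I-HH^\top)\|^2$. Under the law proportional to $e^{-f}\nu_{\rm St}$, we have $\mathbb Ef\le2K(d-K)$.*

*Proof.* We begin on the circle. For $a\ge0$, let $I(a)=\int_0^{\pi/2}e^{-a\sin^2\vartheta}d\vartheta$. From $2\vartheta/\pi\le\sin\vartheta\le\vartheta$ we get
$$I(a/2)\le\frac\pi{\sqrt2}\int_0^{1/\sqrt2}e^{-ax^2}dx\le\frac\pi{\sqrt2}I(a).$$
Under the density proportional to $e^{-a\sin^2\vartheta}$, Jensen's inequality gives
$$\mathbb E[a\sin^2\vartheta]\le2\log\{I(a/2)/I(a)\}\le2.$$

Next let $v=(v_0,\dots,v_l)$ lie on the unit sphere, with density proportional to $\exp(-\sum_{i=1}^la_iv_i^2)$ and $a_i\ge0$. Conditioning on all coordinates except $(v_0,v_i)$ gives the circle case. Hence
$$\mathbb E\sum_{i=1}^la_iv_i^2\le2l.\tag{14}$$

Finally, rotate coordinates so that $f(H)=\sum_{i\le K}w_i\,e_i^\top(I-HH^\top)e_i$ with $w_i\ge0$. Fix $i\le K$, and let $\mathcal V=\operatorname{span}(e_i,e_{K+1},\dots,e_d)$. Under $\nu_{\rm St}$ we may write $H=OH_0$. Here $H_0$ is uniform, and $O$ is an independent uniform orthogonal map of $\mathcal V$ that fixes $\mathcal V^\perp$.

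Tilt the joint law by $e^{-f(OH_0)}$ and condition on $H_0$. Only the $i$th term of $f$ depends on $O$. It equals $w_i\,v^\top(I-H_0H_0^\top)v$, where $v=O^\top e_i$ is uniform on the sphere of $\mathcal V$ before tilting. This nonnegative quadratic form has a null vector in $\mathcal V$, because $\dim\mathcal V+K=d+1$. By (14), its conditional mean is at most $2(d-K)$. Summing over $i$ completes the proof. ∎

Let $B^\circ$ minimize $\frac12\|B^*-B\|^2+J(B)$ over all matrices. We prove the main estimate in a form that also covers Theorem 8.

**Proposition 12.** *Let $S$ contain the row support of $B^*$, with $|S|=s\ge1$, and suppose that (N) holds. Suppose also that*
$$Z_S=B_S^*+\Xi+A,$$
*where $\Xi$ and $A$ are $\mathcal F$-measurable, $\Xi$ has i.i.d. $N(0,v)$ entries with $v\le1$, and $\|A\|^2\le s$. Then, in each of the cases (i)–(iii),*
$$\|B^*-B^\circ\|\le\Lambda_s,\qquad\mathbb E\|\hat B-B^\circ\|^2\le C(sK+\kappa).$$

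*Proof.* Each row of $B^\circ$ is the corresponding row of $B^*$ multiplied by a number in $[0,1]$. So $\Gamma=B^*-B^\circ$ is supported on $S$. Optimality gives $\langle\Gamma,B\rangle\le J(B)$ for all $B$, with equality at $B^\circ$. In particular, $\|\Gamma\|^2\le J(\Gamma)\le\Lambda_s\|\Gamma\|$, which is the first claim.

For a frame $H$, write $\Pi=HH^\top$ and $\Delta=\hat B_H-B^\circ$. Define
$$Q_H=F(\hat B_H)-F(B^\circ),\qquad g_H=\langle\Xi,B_S^\circ(I-\Pi)\rangle,$$
$$f^*(H)=\|B^*(I-\Pi)\|^2,\qquad f^\circ(H)=\|B^\circ(I-\Pi)\|^2.$$
Then
$$f^\circ\le f^*\le2f^\circ+2\Lambda_s^2,\qquad\|\Delta\|^2=\|\Delta\Pi\|^2+f^\circ.\tag{15}$$
Finally, let $\psi(u)=-\log\int e^{-uf^*}d\nu$.

*Step 1: a lower bound on $Q_H$.* Expanding the square gives
$$Q_H=\tfrac12\|\Delta\|^2+J(\hat B_H)-\langle\Gamma,\hat B_H\rangle-\langle Z-B^*,\Delta\rangle.$$
The penalty $J$ is a maximum over assignments of weights to rows. Assigning the $s$ largest weights to $S$ shows that
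$$J(\hat B_H)-\langle\Gamma,\hat B_H\rangle\ge J_s(\Delta_{S^c}),$$
where $J_s$ uses the weights $\lambda_{s+1},\dots,\lambda_p$. Put $\xi=\|Z_{S^c}H\|_r$. Since $\Delta_{S^c}=\Delta_{S^c}\Pi$, property (2) gives
$$\langle Z_{S^c},\Delta_{S^c}\rangle-J_s(\Delta_{S^c})\le\sqrt{2\phi_s(\xi)}\,\|\Delta_{S^c}\|.$$
Also $\langle\Xi,\Delta_S\rangle\le\|\Xi H\|\,\|\Delta_S\Pi\|-g_H$. With $\zeta^2=\|\Xi H\|^2+2\phi_s(\xi)$, the Cauchy–Schwarz inequality yields
$$Q_H\ge\tfrac12\|\Delta\|^2-\zeta\|\Delta\Pi\|+g_H-\sqrt s\,\|\Delta\|.\tag{16}$$

*Step 2: an exponential moment for fixed $H$.* Set $c=\beta(1-\beta)/8$ and $\gamma=2\beta/(1+\beta)<1$. In (16), use
$$\sqrt s\,\|\Delta\|\le\frac{1-\beta}8\|\Delta\|^2+\frac{2s}{1-\beta}.$$
Substitute (15) and maximize over $\|\Delta\Pi\|$. This gives
$$c\|\Delta\|^2-\beta Q_H\le\frac\gamma2\zeta^2-\frac{\beta(1+\beta)}4f^\circ-\beta g_H+\frac{2s}{1-\beta}.$$
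Lemma 10 bounds $\mathbb E[e^{\gamma\phi_s(\xi)}\mid\mathcal F]$ by $e^{3s/(1-q)}$. The variables $\Xi H$ and $g_H$ are independent, and
$$\mathbb Ee^{\gamma\|\Xi H\|^2/2}\le(1-\gamma)^{-sK/2},\qquad\mathbb Ee^{-\beta g_H}\le e^{\beta^2f^\circ/2}.$$
Since $\beta(1+\beta)/4-\beta^2/2=2c$, it follows that
$$\mathbb E\exp\{c\|\Delta\|^2-\beta Q_H\}\le\exp\{CsK-2cf^\circ(H)\}.\tag{17}$$

*Step 3: the normalizing constant.* The matrix $B^\circ\Pi$ is feasible for $H$. It satisfies $J(B^\circ\Pi)\le J(B^\circ)$ and $B^*-B^\circ\Pi=B^*(I-\Pi)+\Gamma\Pi$. Therefore
$$Q_H\le F(B^\circ\Pi)-F(B^\circ)\le\tfrac12f^*+g_H+\sqrt{sf^\circ}\le f^*+g_H+s/2.$$
Hence $\beta\,\mathbb EQ_H\le f^*+s/2$. Apply Jensen's inequality under the deterministic probability measure $e^{\psi(1)-f^*}\nu$ to obtain
$$\mathbb E\log\int e^{-\beta Q_H}d\nu\ge-\psi(1)-s/2.\tag{18}$$

*Step 4: combining the bounds.* Jensen's inequality under (3) gives
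$$c\,\mathbb E\big[\|\hat B-B^\circ\|^2\mid Z\big]\le\log\int e^{c\|\Delta\|^2-\beta Q_H}d\nu-\log\int e^{-\beta Q_H}d\nu.$$
For $0\le u\le c$, (15) implies $2cf^\circ\ge uf^*-2u\Lambda_s^2$. Take expectations, and use concavity of the logarithm with (17) and (18):
$$c\,\mathbb E\|\hat B-B^\circ\|^2\le CsK+2u\Lambda_s^2+\psi(1)-\psi(u).\tag{19}$$

*Step 5: the three cases.* Taking $u=0$ proves case (i).

In case (ii), Lemma 11 applied to $\sqrt uB^*$ gives $u\psi'(u)\le2D$ for all $u>0$. Thus $\psi(1)-\psi(u)\le2D\log(1/u)$. With $u=cD/(D+\Lambda_s^2)$, the right side of (19) is at most
$$CsK+CD\log(e+\Lambda_s^2/D).$$
Lemma 1(c) gives $\Lambda_s^2\le CsK+Cs\log(p/s)$. Since $\log(e+x+y)\le\log(e+x)+y$ for $x,y\ge0$, the last display is at most $C(sK+\kappa)$.

In case (iii), write $B^*=W^*H^{*\top}$ with $H^*=U_2^*\odot U_1^*$. By volume comparison, the frames in $\mathbb R^{p_i\times K}$ have a spectral norm $\delta$-net of size at most $(1+2/\delta)^{p_iK}$. All balls of radius $\delta$ centered at frames have the same uniform measure. That measure is therefore at least $(1+2/\delta)^{-p_iK}$.

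A Khatri–Rao product is a column submatrix of the Kronecker product, so
$$\|H-H^*\|_2\le\|U_1-U_1^*\|_2+\|U_2-U_2^*\|_2.$$
Moreover, $f^*(H)\le\|B^*\|^2\|H-H^*\|_2^2$. Hence
$$\psi(1)\le D\log(1+2/\delta)+4\delta^2\|B^*\|^2.$$
Choosing $\delta^2=D/(D+\|B^*\|^2)$ gives $\psi(1)\le C\kappa$. Now take $u=0$ in (19). ∎

To prove Theorem 6, apply Proposition 12 with $A=0$. The risk bound follows from the triangle inequality and Lemma 1(c).

For the power bound, let $\mu=\|B^*\|_r$ and $\eta=\eta(\mu)=\|B^\circ\|_r$. Let $T$ be the set of indices in $S$ at which $\eta_j$ is smallest. Increasing these coordinates together cannot decrease the proximal objective, so
$$\sum_{j\in T}(\mu_j-\eta_j)\le\sum_{i=s-|T|+1}^s\lambda_i\le|T|\,\frac{\Lambda_s}{\sqrt s}.$$
By Lemma 1(c), $\min_{j\in S}\eta_j\ge h-C_1\sqrt K$, where $C_1$ depends only on $q$. If $h\ge2C_1\sqrt K$, each missed row contributes at least $h^2/4$ to $\|\hat B-B^\circ\|^2$, and Proposition 12 gives the claim. For smaller $h$, the claim is trivial once $C\ge4C_1^2$. ∎

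### B.4 Proof of Corollary 7

In both settings, $sK+\kappa=o(s\log(p/s))$ uniformly on $\mathbb B$. Theorem 6 therefore gives the upper bound.

For the lower bound we use the standard block prior; see Su and Candès (2016, Section 5). Take $s$ disjoint blocks of $l=\lfloor p/s\rfloor$ rows. Independently in each block, put $\mu=(1-\epsilon)\sqrt{2\log l}$ in the first entry of one uniformly chosen row $I$. Set all other entries to zero. The resulting matrix lies in $\mathbb B$.

The posterior probability of the true row in a block is at most
$$\exp\{\mu(Z_{I1}-\max_{j\ne I}Z_{j1})\},$$
where the maximum is over that block. This tends to zero in probability, because $Z_{I1}=\mu+O_P(1)$ while the maximum is $(1+o_P(1))\sqrt{2\log l}$. The posterior mean thus has Bayes risk at least $(1-o(1))s\mu^2$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### B.5 Proof of Theorem 8

(a) The entries of $Z-B^*$ are i.i.d. $N(0,\tau^2)$. So Theorem 3 and the proof of Theorem 6 apply.

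(b) We may assume $s<p$. Let $S$ be the row support and $\mathcal F=\sigma(X_S,\tilde X_S,E)$. Corresponding rows $x,\tilde x$ of $X,\tilde X$ are jointly Gaussian, with
$$n\operatorname{Cov}(\tilde x)=\omega I,\qquad n\operatorname{Cov}(\tilde x,x)=I.$$
Hence the columns $\tilde x_j$, $j\notin S$, are i.i.d. $N(0,\omega I_n/n)$ and independent of $\mathcal F$.

Consider an oracle run of (8) that admits only indices in $S$. It is $\mathcal F$-measurable and visits at most $s+1$ sets. At each such set, a given $j\notin S$ satisfies (8) with conditional probability at most $\Pr(\chi_d>\lambda_*)\le q_0/p^2$. The oracle run and the actual run therefore differ with probability at most
$$q_0\,\frac{(p-s)(s+1)}{p^2}\le q_0\,\frac{p-s}p.\tag{20}$$

In the oracle run, $Z_S$ is $\mathcal F$-measurable. Given $\mathcal F$, the other rows are independent centered Gaussian vectors with covariance
$$\omega\theta^2\tilde E^\top\tilde E/n\preceq\tau^2I.$$
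So (N) holds and Theorem 3 applies. Couple the two draws of $\hat H$ to agree whenever their inputs agree. Since $V/\max\{R,1\}\le1$, adding (20) proves (b).

(c) Take $\sigma=1$, and let $S$ be a set of size $s$ that contains the support. The argument in (b) applies to this set, and the left side of (20) tends to zero. It is therefore enough to study the oracle run.

For $l\le n$, the singular values of an $n\times l$ standard Gaussian matrix lie within $\sqrt l+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Consequently $\|E\|_2=(1+o_P(1))\sqrt n$. Applying the same bound to the joint Gaussian rows of $(X_S,\tilde X_S)$ shows that
$$\|\tilde X_S^\top X_S-I\|_2,\qquad\|\tilde X_S^\top\tilde X_S-\omega I\|_2,\qquad\|X_S^\top X_S-\Sigma_{SS}\|_2$$
are all $O_P(\sqrt{s/n})$. Also, $\|\tilde X_S^\top E\|$ and $\|X_SX_S^+E\|$ are $O_P(\sqrt{sd})$. These bounds are uniform in $B^*$.

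Let $\Delta=B_S^*-\tilde B_S$ and $U=S\setminus T$, where $T$ is the final set. Then $\tilde E=E+X_S\Delta$ and $\Delta_T=-X_T^+(X_U\Delta_U+E)$. It follows that
$$\|\Delta\|\le O_P(1)\big(\|\Delta_U\|+\sqrt{sd}\big).\tag{21}$$
Furthermore,
$$\tilde X_S^\top\tilde E=\Delta+\tilde X_S^\top E+(\tilde X_S^\top X_S-I)\Delta.\tag{22}$$
No index in $U$ satisfies (8), so
$$\|\tilde X_U^\top\tilde E\|\le\lambda_*\sqrt{s\omega/n}\,\big(\|E\|_2+\|X_S\|_2\|\Delta\|\big).$$
Since $s\lambda_*^2=o(n)$, the rows of (22) in $U$ give
$$\|\Delta_U\|\le O_P(\lambda_*\sqrt s)+o_P(1)\|\Delta\|.$$
Together with (21), this yields $\|\Delta\|=O_P(\lambda_*\sqrt s)=o_P(\sqrt n)$. Hence $\|\tilde E\|_2=(1+o_P(1))\sqrt n$, and $\theta=1$ with probability tending to one.

The matrix $\Xi=\sqrt\omega\,(\tilde X_S^\top\tilde X_S)^{-1/2}\tilde X_S^\top E$ has i.i.d. $N(0,\omega)$ entries, and $\omega\le\tau^2$. Define $A=Z_S-B_S^*-\Xi$. When $\theta=1$, (22) gives
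$$A=(\tilde X_S^\top E-\Xi)+(\tilde X_S^\top X_S-I)\Delta.$$
Thus $\|A\|=O_P(\sqrt{s/n}\cdot\lambda_*\sqrt s)=o_P(\sqrt s)$.

Replace $A$ by zero on the event $\|A\|^2>s\tau^2$. This event is $\mathcal F$-measurable and has vanishing probability. After division by $\tau$, the modified input satisfies the assumptions of Proposition 12. By Markov's inequality and Lemma 1(c),
$$\|\hat B-B^*\|\le\tau\Lambda_s+O_P(\tau\sqrt{sK+\kappa})\le(1+o_P(1))\,\tau\sqrt{2s\log(p/s)},$$
uniformly on $\mathbb B$. Since $\tau^2=(1+\epsilon)^2\omega<(1+3\epsilon)\omega$, the claim follows. ∎
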